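# Can Any Notion of Local Optimality Describe the Stable Points of Gradient Descent Ascent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Netrapalli and Jordan proved that, under large timescale separation, the strictly linearly stable points of gradient descent ascent (GDA) are the strict local minimax points, except where the max-player's Hessian is singular. One might hope that a better definition of local optimality would account for the actual stability of the remaining points.

We show that no semialgebraic, o-minimal or decidable definition does so. We turn any Diophantine equation into a polynomial game that is concave for the max-player and has a Nash equilibrium at the origin. If the equation is solvable, the origin is asymptotically stable for the GDA flow at every timescale ratio. If not, almost every nearby trajectory escapes, again at every ratio. The set of stable ratios of a single game can also be any computably enumerable set of positive integers. For example, there is a game whose equilibrium is stable exactly when the ratio is prime.

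## 1 Introduction

In minimization, local optimality and stability agree. A stationary point of an analytic function is Lyapunov stable for gradient flow if and only if it is a local minimum, however degenerate the Hessian is [1].

Jin, Netrapalli and Jordan [10] sought a counterpart for the problem $\min_x\max_y f(x,y)$. They defined *local minimax points* and studied $\gamma$-GDA, in which the max-player moves $\gamma$ times faster than the min-player. Their main theorem matches strict linear stability for large $\gamma$ with strict local minimaxity, provided that $\nabla^2_{yy}f$ is invertible.

The excluded points include the equilibrium of every bilinear game. At such points linearization can be inconclusive, and local minimaxity is known to disagree with the behavior of GDA [6, 17]. This has prompted both new definitions and a call to reconsider the original one [5]. We therefore ask:

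<p align="center"><b>Is there a notion of local optimality that describes the stable points of GDA, with no exceptional set?</b></p>

The answer is no, for every notion that is decidable or is expressible by inequalities and quantifiers over points and radii. This holds already for polynomial payoffs that are concave in $y$.

### 1.1 Our contributions

- We show that stability of the GDA flow is undecidable for nonconvex-concave polynomial games of fixed dimension and degree. It is even undecidable to distinguish asymptotic stability for all $\gamma$ from almost sure escape for all $\gamma$ (Section 3.1).
- We show that every o-minimal or decidable notion of local optimality gives the wrong answer on some game, for all $\gamma$ at once (Section 3.2).
- We show that increasing $\gamma$ need never settle the question: the stable ratios can form any computably enumerable set of positive integers (Section 3.3).
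- We check that the obstruction lies entirely within the exceptional set of [10] (Section 3.4).

### 1.2 Related work

**Local optimality and GDA:** Fiez and Ratliff [8] give finite thresholds on $\gamma$ in the nondegenerate case. Zhang, Poupart and Yu [17] and Ma et al. [13] study degenerate points and propose variants of local minimaxity. Chae, Kim and Kim [6] extend the spectral analysis to singular $\nabla_{yy}^2f$ and exhibit local minimax points that GDA avoids. Such examples refute particular characterizations, whereas we rule out a whole class. Hu and Simchi-Levi [9] and Chen et al. [7] keep the definition and change the algorithm. The latter also prove that every Borel method fails on some $C^\infty$ game whose solution is not an isolated stationary point. Our games are polynomial, and their solutions are isolated stationary points.

**Undecidability of stability:** Arnold [3] proved that stability of general vector fields has no algebraic criterion, and later conjectured that it is undecidable. Korda [12] proved the conjecture for Lyapunov stability, and Shevchenko, Liu and Liu [15] proved it for asymptotic stability. These are the closest results to ours. They are free to choose an arbitrary polynomial field, and Korda reaches a much smaller dimension. Our field must come from one scalar payoff, concave in $y$, and must work for every $\gamma$. Structure of this kind matters: for gradient flow, stability is decidable by [1] and Tarski's theorem. We also obtain escape from almost every initial point, whereas the instability in [12] is derived from one specially initialized trajectory. For finite games, Andrade, Frongillo and Piliouras [2] show that replicator dynamics can simulate Turing machines.

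**Techniques:** We use the classical Poincaré–Dulac normal form [4]. Storing an accumulated output in the radial coordinate is also the basis of Korda's projective lift. Our escape argument uses a density function, in the manner of Rantzer [14].

## 2 Preliminaries

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $|m|=\sum_jm_j$ for a multi-index $m$. The unit vectors are $e_j$, and $\Delta\subset\mathbb R^n$ is the probability simplex. The divergence of a vector field on $\Delta$ is taken within the hyperplane $\sum_jp_j=1$.

### 2.1 Local minimax points and GDA

**Definition 1** ([10, Definition 14 and Lemma 16]). A point $(x^\star,y^\star)$ is a **local minimax point** if $y^\star$ locally maximizes $f(x^\star,\cdot)$ and, for all small $r>0$, $x^\star$ locally minimizes $x\mapsto\max_{\|y-y^\star\|\le r}f(x,y)$.

A stationary point is a *strict* local minimax point if $\nabla^2_{yy}f\prec0$ and $\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f\succ0$. As in the main theorem of [10], $\gamma$-GDA denotes the flow

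$$\dot x=-\gamma^{-1}\nabla_xf(x,y),\qquad \dot y=\nabla_yf(x,y).$$

**Theorem 2** ([10, Theorem 28]). *Consider a stationary point where $\nabla^2_{yy}f$ is invertible. For all large $\gamma$, the eigenvalues of the Jacobian of $\gamma$-GDA all have negative real part if and only if the point is a strict local minimax point.*

To treat degenerate points, we look at trajectories instead of eigenvalues.

**Definition 3.** An equilibrium of a flow is **attracting** if it is Lyapunov stable and all nearby trajectories converge to it. It is **escaping** if it has a neighborhood $U$ such that almost every trajectory starting in $U$ leaves $U$.

An escaping point is Lyapunov unstable, and its basin has measure zero. Our examples are always attracting or escaping. The negative results therefore hold whether "stable" means asymptotically stable, Lyapunov stable, or reached with positive probability from a random start.

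### 2.2 Diophantine equations

**Theorem 4** (Matiyasevich; see [11]). *For every computably enumerable set $S$ of positive integers there is a polynomial $R_S\in\mathbb Z[t,a_1,\dots,a_9]$ such that, for $t\in\mathbb N$, we have $t\in S$ if and only if $R_S(t,a)=0$ for some $a\in\mathbb N^9$.*

Let $P(\gamma,a_1,\dots,a_k)$ be a real polynomial. We say that $P$ **has a root at $\gamma$** if $P(\gamma,a)=0$ for some $a\in\mathbb N^k$. It **has a gap at $\gamma$** if $\inf_{a\in\mathbb N^k}|P(\gamma,a)|>0$. An integer polynomial that does not involve $\gamma$ always has one or the other.

## 3 Main Results

Section 3.1 states the main theorem, and Sections 3.2 and 3.3 draw its consequences. Section 3.4 treats the nondegenerate case. The main theorem is proved in Section 4 and Appendix B, and the other statements in Appendix A.

### 3.1 Stability is undecidable

In our examples there is no doubt about which point solves the game.

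**Definition 5.** A polynomial $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is **benign** if $f(x,\cdot)$ is concave for every $x$, the full Hessian $\nabla^2f(0,0)$ is invertible, and
$$f(0,y)<f(0,0)<f(x,0)\qquad\text{for all }x\ne0,\ y\ne0.$$

The origin is then an isolated stationary point, a Nash equilibrium, a local minimax point, and the only global minimax point.

**Theorem 6 (Main theorem).** *Fix $k,q\ge1$ and let $n=4k+3$. To each real polynomial $P(\gamma,a_1,\dots,a_k)$ of degree at most $q$ one can associate benign payoffs $f_P^+$ and $f_P^-$ on $\mathbb R^n\times\mathbb R^n$ such that, for every $\gamma>0$, the origin behaves as follows under $\gamma$-GDA.*

| | $f_P^+$ | $f_P^-$ |
|---|---|---|
| $P$ has a root at $\gamma$ | attracting | escaping |
| $P$ has a gap at $\gamma$ | escaping | attracting |

*The degrees of $f^\pm_P$ are bounded in terms of $k$ and $q$. Their coefficients are fixed polynomials over $\mathbb Q$ in the coefficients of $P$.*

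**Corollary 7.** *There is a degree $d$ for which no algorithm solves the following problem. The input is a benign payoff of degree at most $d$ on $\mathbb R^{39}\times\mathbb R^{39}$, with rational coefficients. The origin is promised to be either attracting for every $\gamma>0$ or escaping for every $\gamma>0$, and the task is to say which. Neither alternative is even semidecidable.*

### 3.2 No definition describes the stable points

By a *notion of local optimality* we mean any rule that accepts or rejects a point of a given payoff.

**Definition 8.** A notion is **tame** if, in each dimension and degree, the polynomial payoffs whose origin it accepts form a semialgebraic set, or more generally a set definable in an o-minimal expansion of the real field. It is **decidable** if, in each dimension and degree, some algorithm decides acceptance for rational coefficients.

By the Tarski–Seidenberg theorem, a notion is both tame and decidable if it is written with polynomial inequalities in values and derivatives of $f$ and with quantifiers over points and real numbers. This covers local Nash equilibria, Definition 1, calm local minimax points [13], and the spectral condition in Theorem 2. Allowing exponentials and logarithms preserves tameness.

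**Theorem 9.** *For every tame or decidable notion there is a benign payoff with rational coefficients for which one of the following holds:*

1. *the notion accepts the origin, which is escaping for every $\gamma>0$;*
2. *the notion rejects the origin, which is attracting for every $\gamma>0$.*

*Seven variables per player suffice in the tame case, and 39 in the decidable case.*

### 3.3 Dependence on the timescale ratio

The ratios at which a point is strictly linearly stable form a finite union of intervals, by the Routh–Hurwitz criterion. Actual stability obeys no such restriction.

**Theorem 10.** *Let $S$ be a computably enumerable set of positive integers. There is a benign payoff on $\mathbb R^{43}\times\mathbb R^{43}$, with rational coefficients, whose origin is attracting for $\gamma\in S$ and escaping for every other $\gamma>0$. There is also one with the two behaviors exchanged.*

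For instance, $S$ can be the set of primes. Jin et al. define $\infty$-GDA through the upper and lower limits of the stable sets as $\gamma\to\infty$. For actual stability, this example shows that the two limits differ.

### 3.4 The nondegenerate case

The following statement is a routine combination of the argument in [1] with a potential of the type used in [16]. It shows that a singular $\nabla^2_{yy}f$ is needed for the results above.

**Proposition 11.** *Let $f$ be analytic near a stationary point where $\nabla^2_{yy}f$ is invertible. For all large $\gamma$, the point is Lyapunov stable for $\gamma$-GDA if and only if it is a local minimax point.*

## 4 The Construction

In the bilinear game $\sum_j\omega_jx_jy_j$, GDA rotates each complex number $z_j=\sqrt\gamma\,x_j+\mathrm iy_j$ and preserves its modulus. Higher-order terms make the moduli drift. For example, $f=xy\pm x^4y^2$ gives $\frac{d}{dt}|z|^2=\mp4x^4y^2$. For $z\in\mathbb C^n\setminus\{0\}$, write

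$$I_j=|z_j|^2,\qquad \varepsilon=\sum_jI_j,\qquad p=I/\varepsilon\in\Delta .$$

The first lemma says that the drift can be prescribed up to a positive factor, simultaneously for all $\gamma$, and without losing concavity.

**Lemma 12 (Realization).** *Let $Q_1,\dots,Q_n$ be real polynomials in $(\gamma,I)$ of degree at most $\Gamma$, and let $D\ge2\Gamma+1$ be an integer. There is a benign payoff such that, for every $\gamma>0$, an analytic change of coordinates near the origin turns $\gamma$-GDA into*

$$\dot z_j=z_j\Big(\tfrac12\gamma^{-D-\Gamma}\varepsilon^{2D+2\Gamma}Q_j(\gamma,I)+\mathrm i\,\Omega_j(I)\Big)+O(\|z\|^{8D-3}).\tag{1}$$

*Here the $\Omega_j$ are real polynomials and the remainder is analytic. The coefficients of the payoff are polynomials over $\mathbb Q$ in those of the $Q_j$.*

Next we design a flow for $p$ that searches for roots of $P$ of size up to $1/\varepsilon$. The search thus widens as the trajectory approaches the origin.

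Fix $k$ and $q$. Call a function of $(\varepsilon,p)\in(0,\frac12]\times\Delta$ **admissible** if it is a quotient of two polynomials over $\mathbb Q$ in $\varepsilon$, $p$, $\gamma$ and the coefficients of $P$, with the denominator bounded below by a fixed power of $\varepsilon$. The two polynomials and the power may depend only on $k$ and $q$. Sums, products and derivatives of admissible functions are admissible. In what follows, constants may depend on $P$ and $\gamma$, but exponents depend only on $k$ and $q$.

**Lemma 13 (Search).** *There are admissible functions $\lambda^+,\lambda^-,\tilde u_1,\dots,\tilde u_n$ and a positive integer $N$ with the following properties. The field $u=(p_j\tilde u_j)_j$ satisfies $\sum_ju_j=0$. Fix $P$ and $\gamma$, and let $\varepsilon$ be small enough. Then every $C^1$ curve $p:[0,T]\to\Delta$ with $\|\dot p-u(\varepsilon,p)\|\le\varepsilon^N$ satisfies*

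$$\int_0^T\lambda\,dt\le-\frac T2+\varepsilon^{-N}\tag{A}$$

*for $\lambda=\lambda^+$ in the case of a root, and for $\lambda=\lambda^-$ in the case of a gap. It satisfies*

$$\int_0^T(\lambda+\operatorname{div}u)\,dt\ge T-\varepsilon^{-N}\tag{E}$$

*for $\lambda=\lambda^-$ in the case of a root, and for $\lambda=\lambda^+$ in the case of a gap.*

The last lemma uses $\lambda$ as a very slow growth rate for $\varepsilon$.

**Lemma 14 (Lifting).** *There is an integer $M$, depending only on $k$ and $q$, with the following property. Let $\lambda\in\{\lambda^+,\lambda^-\}$, and let $Y$ be a smooth field on a punctured neighborhood of $0\in\mathbb C^n$ of the form*

$$Y_j=z_j\Big(\tfrac12(\tilde u_j+\varepsilon^M\lambda)+\mathrm i\,\Omega_j(I)\Big)+\Xi_j(z).$$

*Assume that the $\Omega_j$ are real and smooth, and that $\Xi$ and its first derivatives are $O(\varepsilon^{M+2})$. Then the origin is attracting in the cases where Lemma 13 gives (A), and escaping in those where it gives (E).*

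**Proof of Theorem 6.** Take $\lambda=\lambda^\pm$, and let $c$ be the product of the denominators of the functions $\tilde u_j+\varepsilon^M\lambda$. After multiplying $c$ by a power of $\varepsilon$, each
$$Q_j=c\cdot(\tilde u_j+\varepsilon^M\lambda)$$
is a polynomial over $\mathbb Q$ in $\gamma$, $I$ and the coefficients of $P$. Let $\Gamma$ bound the degrees, and let $f_P^\pm$ be the payoff from Lemma 12.

Divide the field (1) by $\kappa=\gamma^{-D-\Gamma}\varepsilon^{2D+2\Gamma}c$. The remainder in (1) and its first derivatives are $O(\varepsilon^{4D-2})$, and $1/c$ is admissible. After the division, the remainder and its first derivatives are therefore $O(\varepsilon^{2D-C})$, where $C$ depends only on $k$ and $q$. Choose $D\ge 2\Gamma+1$ with $2D-C\ge M+2$, and apply Lemma 14. Since $\kappa$ is positive and bounded on a punctured neighborhood of the origin, the division only reparametrizes trajectories. Both conclusions thus pass to $\gamma$-GDA. ∎

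## 5 Conclusions

The correspondence between GDA and local optimality found in [10] cannot be extended to all degenerate points by any tame or decidable definition. Concavity in $y$, an invertible full Hessian and large timescale separation do not help.

Our results concern the flow. With a fixed positive step size, simultaneous GDA is linearly unstable at our equilibria, as it is in a bilinear game. The neighborhoods in Definition 3 depend on $\gamma$, the degrees are very large, and we have not optimized the dimensions. The smallest corank of $\nabla^2_{yy}f$ that permits undecidability remains open.

## Appendix A: Proofs for Section 3

**Proof of Corollary 7.** Let $S$ be computably enumerable but not computable. Apply Theorem 6 with $k=9$ to $P_t(a)=R_S(t,a)$, for $t\in\mathbb N$. The coefficients of $f^\pm_{P_t}$ are fixed rational polynomials in $t$, so they are computable from $t$.

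If $t\in S$, the origin is attracting for $f^+_{P_t}$ and escaping for $f^-_{P_t}$, at every $\gamma$. If $t\notin S$, the reverse holds. A semidecision procedure for either alternative would thus enumerate the complement of $S$. ∎

**Proof of Theorem 9.** A decidable notion that made neither error would contradict Corollary 7.

For a tame notion, take $k=1$ and $P_t(a)=2a-t$. The real numbers $t$ for which the origin of $f^+_{P_t}$ is accepted form a finite union of points and intervals. Hence the notion gives the same answer for all large $t$. But at every $\gamma$, the origin is attracting for even $t\in\mathbb N$ and escaping for odd $t$. ∎

**Proof of Theorem 10.** Take $k=10$ and $P=(\gamma-a_0)^2+R_S(a_0,a_1,\dots,a_9)^2$. If $\gamma\in S$, there is a root. Otherwise $P\ge\min\{1,\operatorname{dist}(\gamma,S)^2\}>0$ on $\mathbb N^{10}$. Apply Theorem 6. ∎

**Proof of Proposition 11.** Suppose first that $\nabla^2_{yy}f$ has a positive eigenvalue. Then the point is not local minimax. As $\gamma\to\infty$, the Jacobian tends to a block triangular matrix with that eigenvalue, so the point is unstable for large $\gamma$.

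Otherwise $\nabla^2_{yy}f\prec0$. Let $r(x)$ be the analytic local maximizer, and put $\phi(x)=f(x,r(x))$ and $V=\phi+(\phi-f)$. The point is local minimax exactly when it locally minimizes $\phi$, or equivalently $V$.

Local strong concavity shows that $h=\nabla\phi-\nabla_xf$ satisfies $\|h\|\le C\|\nabla_yf\|$ nearby. Therefore

$$\dot V=-\tfrac1\gamma\langle\nabla_xf+2h,\nabla_xf\rangle-\|\nabla_yf\|^2\le-\tfrac1{2\gamma}\|\nabla_xf\|^2-\big(1-\tfrac{2C^2}\gamma\big)\|\nabla_yf\|^2 .$$

For $\gamma>2C^2$, this gives $\dot V\le-c\|\nabla V\|\,\|(\dot x,\dot y)\|$ and $\dot V\le-c\|\nabla V\|^2$. Normalize $V$ to vanish at the point. Łojasiewicz's inequality gives $\|\nabla V\|\ge c|V|^\theta$ on a neighborhood, for some $\theta\in(0,1)$.

At a local minimum of $V$, a trajectory with initial value $V_0$ then has length $O(V_0^{1-\theta})$ while it stays in this neighborhood. This proves stability. At any other point there are arbitrarily close starts with $V_0<0$. Their trajectories satisfy $\dot V\le-c|V_0|^{2\theta}$ while in the neighborhood, so they leave it. ∎

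## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 12

Put $z_j=\sqrt\gamma\,x_j+\mathrm iy_j$. A term $g$ of the payoff contributes $2(y_j\partial_{y_j}-x_j\partial_{x_j})g$ to $\dot I_j$. Let $A[g]_j(I)$ be the average of this contribution over the arguments of $z_1,\dots,z_n$.

**Step 1: Prescribing the average.** For multi-indices $\alpha\le m$,

$$A\big[x^{2\alpha}y^{2(m-\alpha)}\big]=4c_{\alpha,m}\,\gamma^{-|\alpha|}I^m\,(m-2\alpha).\tag{2}$$

Here $c_{\alpha,m}$ is the product of the averages of $\cos^{2\alpha_j}\theta\,\sin^{2(m_j-\alpha_j)}\theta$, which is a positive rational number.

Let $r$ be an integer with $1\le r<|m|/2$. We claim that the vectors $m-2\alpha$ with $\alpha\le m$ and $|\alpha|=r$ span, over $\mathbb Q$, every $e_j$ with $m_j\ge1$. For distinct $i,j$ in the support of $m$, choose $\alpha'\le m-e_i-e_j$ with $|\alpha'|=r-1$. The choices $\alpha=\alpha'+e_i$ and $\alpha=\alpha'+e_j$ show that $e_i-e_j$ lies in the span. Each vector $m-2\alpha$ has coordinate sum $|m|-2r\ne0$, and the claim follows.

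Every monomial of $\gamma^{-D-\Gamma}\varepsilon^{2D+2\Gamma}I_jQ_j$ has the form $\gamma^{-r}I^m$ with

$$m_j\ge1,\qquad D\le r\le D+\Gamma,\qquad 2D+2\Gamma<|m|\le2D+3\Gamma+1<4D .$$

By (2) and the claim, there is a polynomial $g(x,y)$, independent of $\gamma$, such that

$$A[g]_j=\gamma^{-D-\Gamma}\varepsilon^{2D+2\Gamma}I_jQ_j\qquad\text{for all }j\text{ and }\gamma.\tag{3}$$

Its coefficients are $\mathbb Q$-linear in those of the $Q_j$. Each of its monomials has degree at least $2D$ in $x$, degree at least $2D$ in $y$, and total degree less than $8D$.

**Step 2: Concavity.** Let $\omega_j=(8D)^j$ and $H=\|x\|^{2D}\|y\|^{2D}(1+\|x\|^{4D}+\|y\|^{4D})$. Define

$$f=\sum_j\omega_jx_jy_j+g-KH+\|x\|^{8D}-\|y\|^{8D}.$$

Put $W=\|x\|^{2D}\|y\|^{2D-2}(1+\|x\|^{4D}+\|y\|^{4D})$. Then $\nabla^2_{yy}H\succeq W\cdot\mathrm{Id}$. A monomial of $g$ with degrees $a$ in $x$ and $b$ in $y$ has $y$-Hessian of norm at most $C\|x\|^a\|y\|^{b-2}\le CW$, where $C$ is an integer depending only on $n$ and $D$.

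Let $K=C\sum_\nu(1+g_\nu^2)$, where $\nu$ ranges over the monomials of degree less than $8D$ and $g_\nu$ is the corresponding coefficient of $g$. Then $f$ is concave in $y$. The other conditions of Definition 5 are immediate.

The only part of $H$ of degree less than $8D$ is $\|x\|^{2D}\|y\|^{2D}$. It is invariant under exchanging $\sqrt\gamma\,x$ and $y$. This exchange preserves the averaging measure and reverses the sign of $y_j\partial_{y_j}-x_j\partial_{x_j}$. Hence

$$A\big[\|x\|^{2D}\|y\|^{2D}\big]=0.\tag{4}$$

**Step 3: Normal form.** The flow is

$$\dot z_j=\mathrm i\gamma^{-1/2}\omega_jz_j+G_j(z,\bar z)+O(\|z\|^{8D-1}),$$

where $G$ comes from $g-K\|x\|^{2D}\|y\|^{2D}$ and has monomials of degrees between $4D-1$ and $8D-2$.

For a monomial $z^a\bar z^b$ of $G_j$, all entries of $a-b-e_j$ have modulus less than $8D$. By the choice of $\omega$, the number $\langle\omega,a-b-e_j\rangle$ vanishes only if $a=b+e_j$. Write the sum of the terms with $a=b+e_j$ as $z_j\psi_j(I)$. Divide each other term by $\mathrm i\gamma^{-1/2}\langle\omega,a-b-e_j\rangle$, and call the sum of these quotients $J_j$.

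In the coordinates $\zeta=z-J(z,\bar z)$, those other terms cancel. Both $G$ and $J$ vanish to order $4D-1$, so the new errors have order at least $8D-3$. Thus

$$\dot\zeta_j=\zeta_j\big(\mathrm i\gamma^{-1/2}\omega_j+\psi_j(|\zeta_1|^2,\dots,|\zeta_n|^2)\big)+O(\|\zeta\|^{8D-3}).$$

Finally, $2I_j\operatorname{Re}\psi_j(I)$ is the angular average of $2\operatorname{Re}(\bar z_jG_j)$. By (3) and (4), renaming $\zeta$ as $z$ gives (1). ∎

### B.2 Proof of Lemma 13

The hyperplane containing $\Delta$ has dimension $4k+2$. Identify it with $\mathbb C^{k+1}\times\mathbb C^k$ by a rational affine map

$$p\mapsto\xi=(w_0,\dots,w_k,s_1,\dots,s_k)$$

that sends the barycenter to $0$. Scale the map so that the set $\mathcal B$, on which all these coordinates have modulus at most $3$, lies in the interior of $\Delta$. Set

$$\mu=\varepsilon^{q+3},\qquad L=2q+10,\qquad \delta=\varepsilon^{L(k+1)},\qquad \eta=\delta\varepsilon^2,\qquad \rho=1-\varepsilon^2 .$$

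**The search field.** Let $a_l=(\operatorname{Re}w_l)^2/\varepsilon$ for $1\le l\le k$. Define the field $v$ by

$$\begin{aligned}
\dot w_l&=\Big(\mathrm i\varepsilon^{Ll}+\frac{1-|w_l|^2}{|w_l|^2+\varepsilon^2}\Big)w_l&&(0\le l\le k),\\
\dot s_l&=(\mathrm ia_l-\mu)s_l+\mu\varepsilon^2\varphi(w_0)&&(1\le l\le k),
\end{aligned}$$

where

$$\varphi(w)=\frac{1-\rho\bar w}{|1-\rho w|^2+(1-|w|^2)^2}.$$

On the unit circle, $\varphi(w)=\sum_{m\ge0}\rho^mw^m$. Thus the clock $w_0$ emits all nonnegative integer frequencies, and $s_l$ resonates when $a_l$ is close to one of them. The slower oscillators $w_1,\dots,w_k$ move $a$ through $[0,1/\varepsilon]^k$.

Since $\varepsilon^2\le|1-\rho w|+\big|1-|w|^2\big|$, the denominator of $\varphi$ is at least $\varepsilon^4/2$. It follows that $\varepsilon^2|\varphi|\le\sqrt2$ and that $\varphi$ is $O(\varepsilon^{-8})$-Lipschitz on bounded sets. On $\Delta$ we have $\|v\|=O(1/\varepsilon)$, and $v$ decreases the modulus of every coordinate whose modulus is at least $2$. A direct computation gives

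$$\operatorname{div}v=\sum_{l=0}^k\Big(\frac{2\varepsilon^2(1+\varepsilon^2)}{(|w_l|^2+\varepsilon^2)^2}-2\Big)-2k\mu .$$

**The boundary.** Let $\beta_j=\eta/(p_j+\eta)$, and define a field $d$ by

$$d_j=(1-\beta_j)-p_j\sum_i(1-\beta_i).$$

In the coordinates $\xi$, it is $d=-n\xi+O(\|\beta\|)$. Since $p_j\beta_j^2/\eta\le1/4$,

$$\operatorname{div}d=\sum_j(1-p_j)\frac{\beta_j^2}\eta-(n-1)\sum_j(1-\beta_j)\ge\frac{\|\beta\|^2}\eta-n^2 .$$

Let $b=\prod_jp_j$ and

$$u=bv+\delta d .$$

In the coordinates $p$, the component $u_j$ is $p_j$ times an admissible function, and $\sum_ju_j=0$. The bounds above give

$$\operatorname{div}u\ge\varepsilon^{-2}\Big(\|\beta\|^2+\tfrac b2\,\mathbf 1\{\min_l|w_l|\le\varepsilon\}\Big)-O(1/\varepsilon).\tag{5}$$

**The growth rates.** Put $F_0=\sum_{l=0}^k(|w_l|^2-1)^2$ and

$$F=F_0+\sum_{l=1}^k|s_l|^2,\qquad E=F_0+\sum_{l=1}^k\big(\varepsilon^{-4}|s_l|^2-1\big)^2+P(\gamma,a)^2 .$$

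Define the admissible functions

$$\chi=\frac\varepsilon{(F+\varepsilon)^3},\qquad\Theta=\frac\varepsilon{(E+\varepsilon)^{Lk+4}},\qquad\lambda^+=-1+\chi-\Theta,\qquad\lambda^-=-1+\Theta .$$

The function $\chi$ signals that the search is running, and $\Theta$ signals that it has found a root.

Now consider a curve in $\Delta$ with $\|\dot p-u\|\le\eta$. We divide $[0,T]$ into four consecutive, possibly empty, intervals $\mathcal T_1,\dots,\mathcal T_4$. It suffices to prove (A) or (E) on each interval with an additive error $\varepsilon^{-O(1)}$. We then choose $N$ large enough to absorb these errors and to ensure $\varepsilon^N\le\eta$.

**Phase 1: Before entering $\mathcal B$.** On $\mathcal B$ we have $\|\beta\|=O(\eta)$. At a point of $\mathcal B$, any coordinate of modulus $3$ therefore has its modulus decreasing at rate at least $3n\delta-O(\eta)>0$. So the curve cannot leave $\mathcal B$. Let $\mathcal T_1$ be the interval before it enters.

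Let $\Psi=\sum_l(|\xi_l|-2)_+^2$, summed over the complex coordinates. We have $v\cdot\nabla\Psi\le0$ everywhere, and $\xi\cdot\nabla\Psi\ge6$ outside $\mathcal B$. Hence, on $\mathcal T_1$,

$$\dot\Psi\le\delta\big(-6n+O(\|\beta\|)+O(\varepsilon^2)\big)\le\delta\big(-1+C\|\beta\|^2\big).$$

As $\Psi$ is bounded, $\int_{\mathcal T_1}\|\beta\|^2\,dt\ge|\mathcal T_1|/C-O(1/\delta)$. Outside $\mathcal B$ we also have $E,F\ge1$, so $\lambda^\pm=-1+O(\varepsilon)$. Together with (5), this gives both (A) and (E) on $\mathcal T_1$.

**Phase 2: Starting the oscillators.** On $\mathcal B$, the function $b$ lies between a positive constant and $1$. In the time $\tau$ defined by $d\tau=b\,dt$, we have $d\xi/d\tau=v+O(\delta)$. When $r=|w_l|\ge\varepsilon$,

$$\frac{dr}{d\tau}=(1-r)\,\frac{r(1+r)}{r^2+\varepsilon^2}+O(\delta),\qquad\text{and}\qquad\frac{r(1+r)}{r^2+\varepsilon^2}\ge\frac12 .\tag{6}$$

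In particular, the condition $|w_l|\ge\varepsilon$ persists once it holds. Let $\mathcal T_2$ last until it holds for all $l$. On $\mathcal T_2$ we have $E,F\ge1/2$, so $\lambda^\pm=-1+O(\varepsilon)$. Also, (5) gives $\operatorname{div}u\ge c\varepsilon^{-2}$. Again both (A) and (E) hold.

**Phase 3: The transient.** By (6), after $1/\varepsilon$ further units of $\tau$, and from then on,

$$|w_l|=1+O(\delta),\qquad\frac d{d\tau}\arg w_l=\varepsilon^{Ll}+O(\delta).\tag{7}$$

Call the end of this wait $\tau_0$, and let $\mathcal T_3$ end at $\tau_0+\mu^{-2}$. Its length and the integrands in (A) and (E) are bounded by fixed powers of $1/\varepsilon$. It therefore contributes only to the additive error.

**Phase 4: The search.** Let $\tau\ge\tau_0+\mu^{-2}$. Variation of constants gives

$$\varepsilon^{-2}s_l(\tau)=\mu\int_0^{\tau-\tau_0}\exp\Big(-\mu h+\mathrm i\int_{\tau-h}^\tau a_l\Big)\,\varphi(w_0(\tau-h))\,dh+O\big(\varepsilon^{-2}(e^{-1/\mu}+\delta/\mu)\big).$$

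Let $\theta=\arg w_0(\tau)$. By (7),

$$\int_{\tau-h}^\tau a_l=h\,a_l(\tau)+O(\varepsilon^{L-1}h^2),\qquad w_0(\tau-h)=e^{\mathrm i(\theta-h)}+O(\delta(1+h)).$$

Substituting the main terms changes $\varepsilon^{-2}s_l$ by $O(\varepsilon^{L-3}\mu^{-2}+\delta\varepsilon^{-8}\mu^{-1})=O(\varepsilon)$. Extending the integral to infinity changes it by $O(\varepsilon^{-2}e^{-1/\mu})$. Expanding $\varphi$, we obtain

$$\varepsilon^{-2}s_l=\sum_{m\ge0}\rho^me^{\mathrm im\theta}\frac\mu{\mu+\mathrm i(m-a_l)}+O(\varepsilon).$$

Let $m_l\in\mathbb N$ be an integer nearest to $a_l$. The terms with $m\ne m_l$ have total modulus at most $2\mu/(1-\rho)=O(\varepsilon)$. Since $m_l\le2/\varepsilon$, we have $\rho^{m_l}=1-O(\varepsilon)$. Therefore

$$\varepsilon^{-2}|s_l|=\frac\mu{\sqrt{\mu^2+(a_l-m_l)^2}}+O(\varepsilon).\tag{8}$$

In particular $F=O(\varepsilon^4)$. Throughout $\mathcal T_4$ we thus have

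$$\varepsilon^{-2}/8\le\chi\le\varepsilon^{-2},\qquad\operatorname{div}u\ge-O(1/\varepsilon).\tag{9}$$

*The case of a gap.* Suppose that $|P(\gamma,\cdot)|\ge c_0>0$ on $\mathbb N^k$. If $\varepsilon^{-2}|s_l|\le1/2$ for some $l$, then $E\ge9/16$. Otherwise (8) gives $|a_l-m_l|\le3\mu$ for every $l$, and so

$$|P(\gamma,a)|\ge c_0-O(\mu\varepsilon^{1-q})\ge c_0/2 .$$

In either case $\Theta=O(\varepsilon)$. By (9), $\lambda^-$ satisfies (A) and $\lambda^+$ satisfies (E) on $\mathcal T_4$.

*The case of a root.* Suppose that $P(\gamma,a^\star)=0$ with $a^\star\in\mathbb N^k$. For small $\varepsilon$, there are angles $\vartheta_l$ with $\cos^2\vartheta_l=\varepsilon a^\star_l$.

Start at any time in $\mathcal T_4$. Wait until $\arg w_k=\vartheta_k$ modulo $2\pi$, then until $\arg w_{k-1}=\vartheta_{k-1}$, and so on down to $w_1$. Then wait one more unit of $\tau$. By (7), the wait for $w_l$ lasts $O(\varepsilon^{-Ll})$. All subsequent waits together last $O(\varepsilon^{-L(l-1)})$, so they move $\arg w_l$ by only $O(\varepsilon^L)$.

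During the final unit, therefore, $a=a^\star+O(\varepsilon^{L-1})$. Then (8) gives $E=O(\varepsilon^2)$, and hence $\Theta\ge c\varepsilon^{-Lk-3}$. Every subinterval of $\mathcal T_4$ of length $C\varepsilon^{-Lk}$ contains such a unit. Since $\Theta\ge0$,

$$\int_{\mathcal T_4}\Theta\,dt\ge c'\varepsilon^{-3}|\mathcal T_4|-O(\varepsilon^{-Lk-3}).$$

By (9), $\lambda^+$ satisfies (A) and $\lambda^-$ satisfies (E) on $\mathcal T_4$. Summing over the four phases proves the lemma. ∎

### B.3 Proof of Lemma 14

Lemma 13 remains true if $N$ is increased. We may thus assume that $\lambda^\pm$, $u$, $\operatorname{div}u$ and their $\varepsilon$-derivatives are all $O(\varepsilon^{-N})$. Let $M=4N+1$ and $\sigma=-\varepsilon^{-M}/M$. Along $Y$,

$$\dot\varepsilon=\varepsilon^{M+1}\big(\lambda+O(\varepsilon)\big),\qquad\dot\sigma=\lambda+O(\varepsilon),\qquad\dot p=u+O(\varepsilon^{M+1}).$$

Divide a trajectory into consecutive *windows*, where a window that begins at $\varepsilon=\varepsilon_0$ has length $T=\varepsilon_0^{-N-1}$. If $\varepsilon_0$ is small, then $\varepsilon=\varepsilon_0+O(\varepsilon_0^{2N+1})$ throughout the window. Replacing $\varepsilon$ by $\varepsilon_0$ then changes $\lambda$, $u$ and $\operatorname{div}u$ by $O(\varepsilon_0^{N+1})$. Lemma 13 therefore applies, with parameter $\varepsilon_0$, to every initial part of the window.

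**Attraction.** Under (A), $\sigma$ decreases by at least $T/4$ over each window. The values of $\varepsilon$ at the ends of the windows thus decrease to $0$, and within a window $\varepsilon$ at most doubles. So the origin is attracting.

**Escape.** Assume (E). Let $U=\{0<\varepsilon\le\varepsilon_*\}$ with $\varepsilon_*$ small, and equip it with the measure $d\nu=e^\sigma\varepsilon^{1-n}\,dz$. In the coordinates $\varepsilon$, $p$ and $\theta_j=\arg z_j$, this is a constant multiple of $e^\sigma\,d\varepsilon\,dp\,d\theta$. In particular $\nu(U)<\infty$.

Under $Y-\Xi$, the angular velocities do not depend on $\theta$. The divergence of this field with respect to $\nu$ is therefore

$$\operatorname{div}u+e^{-\sigma}\partial_\varepsilon\big(e^\sigma\varepsilon^{M+1}\lambda\big)=\operatorname{div}u+\lambda+O(\varepsilon).$$

This formula holds where all $z_j\ne0$, and hence on all of $U$ by continuity. The logarithm of the density of $\nu$ has gradient $O(\varepsilon^{-M-1})$, so $\Xi$ contributes only $O(\varepsilon)$. Thus

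$$\operatorname{div}_\nu Y=\lambda+\operatorname{div}u+O(\varepsilon).$$

By (E), the integral of $\operatorname{div}_\nu Y$ over the first $t$ units of a window is at least $t/2-\varepsilon_0^{-N}$. A complete window contributes at least $\varepsilon_0^{-N-1}/4\ge1$. An initial part of the next window loses at most $(\varepsilon_0/2)^{-N}$, which is less than $\varepsilon_0^{-N-1}/4$. Consequently $\int_0^t\operatorname{div}_\nu Y\to\infty$ along every trajectory that stays in $U$.

Let $Z$ be the set of points whose trajectories never leave $U$, and let $\Phi_t$ be the flow of $Y$. By the window estimate, no trajectory reaches the origin in finite time. Liouville's formula gives

$$\nu(U)\ge\nu(\Phi_tZ)=\int_Z\exp\Big(\int_0^t\operatorname{div}_\nu Y(\Phi_{t'}z)\,dt'\Big)\,d\nu(z)\qquad\text{for all }t\ge0 .$$

The integrand tends to infinity at every point of $Z$, so Fatou's lemma forces $\nu(Z)=0$. The density of $\nu$ is positive, so $Z$ has Lebesgue measure zero and the origin is escaping. ∎
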